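# Quantitative Group Testing with Subcubes: The Sharp Threshold for $k=n^{1-o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Label $n=2^d$ items by binary strings, and let a uniformly random set of $k\le n/2$ of them be defective. A test in *quantitative group testing* (QGT) counts the defective items in a pool. Concatenated constructions use pools that are Kronecker products of two factors. We study pools that factor completely, with one factor for each bit of the label. These are the *subcubes*, also called wildcard patterns or conjunctions.

For $k=n^{1-o(1)}$, we prove that the number of subcube tests needed for exact recovery with high probability is
$$\Big(\frac{4}{\log_2(4/3)}+o(1)\Big)\frac{\log_2\binom nk}{\log_2 k}.$$
The constant is about $9.64$. The lower bound holds for adaptive algorithms. It is attained by a non-adaptive design which, once fixed, is decoded in time $k^{1+o(1)}$. The upper bound and the decoding time also hold for $k=n^\alpha$ with fixed $0<\alpha<1$, where the number of tests is optimal up to a constant factor. The analysis rests on a connection between QGT and the integer kernels of random families of subcubes.

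**Keywords:** Quantitative group testing, Coin weighing, Kronecker products, Lattices, Sharp thresholds

## 1. Introduction

In QGT one has to identify $k$ defective items among $n$ from the numbers of defective items in chosen pools. Most of the literature allows arbitrary pools. Often, however, an item can only be addressed through its attributes. A counter in a network switch matches a pattern such as $01{*}{*}1{*}$, and a cell of a contingency table counts the records that satisfy a conjunction (see Kasiviswanathan et al., 2010). Such pools are subcubes of $\{0,1\}^d$.

We use the *combinatorial* model, in which the defective set is uniform among the sets of size $k$. Our designs are *non-adaptive*: all pools are fixed before any outcome is seen.

With arbitrary pools, the non-adaptive coin weighing problem takes $(2+o(1))n/\log n$ tests (Erdős and Rényi, 1963; Lindström, 1965; Cantor and Mills, 1966). For $k=n^\alpha$, Djackov (1975) proved the asymptotic non-adaptive lower bound
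$$m_0\overset{\rm def}{=}\frac{2k\log(n/k)}{\log k}.$$
Bshouty (2009) reached this order with an efficient adaptive algorithm. Hahn-Klimroth and Müller (2022) reached it non-adaptively, with about $\frac{1+\sqrt\alpha}{1-\sqrt\alpha}m_0$ tests and polynomial decoding time. Soleymani and Javidi (2024) lowered the time to $O(k^2+n\log^2k)$, at the price of $O(m_0\log\log k)$ tests. Their test matrix is the Kronecker product of a detecting matrix and a BCH parity-check matrix.

Their construction raises the question of how many tests a product structure must cost. For a bounded number of factors, work on graph and hypergraph reconstruction shows that the cost is at most a constant factor, if decoding time is ignored (Grebinski and Kucherov, 2000; Bshouty and Mazzawi, 2010). For $\log n$ factors, the closest work we know is by Haghighatshoar, Abbe and Telatar (2012). They show that $o(n)$ rows of the integer polar transform, which are subcubes, retain almost all the entropy of a discrete source. Sparse Möbius transforms recover sufficiently sparse random supports from $O(k\log n)$ subcube sums (Kang et al., 2024).

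Throughout the paper,
$$c\overset{\rm def}{=}\tfrac14\log\tfrac43=0.1037\ldots$$
Our contributions are as follows.

- **Sharp threshold:** For $k=n^{1-o(1)}$ and $k\le n/2$, the threshold for subcube tests is $\log\binom nk/(c\log k)$, with or without adaptivity (Theorems 2 and 15). For $k=n/2$, the classical constant $2$ therefore becomes $1/c\approx9.64$.

- **Sublinear regime and decoding complexity:** For $k=n^\alpha$ and large $n$, a non-adaptive design with $4.82\,m_0$ subcube tests is decodable in time $k^{1+o(1)}$. This removes the $\log\log k$ gap of Soleymani and Javidi and makes decoding sublinear in $n$. For $\alpha\ge0.44$ it also uses fewer tests than the unrestricted design of Hahn-Klimroth and Müller.

All guarantees concern a random defective set. The decoder is given the design together with its recursive description, and we do not bound the time needed to find the design.

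The main obstacle is arithmetic. An outcome can range over a long interval and still carry little information, because earlier outcomes determine it modulo a large integer. We show that random subcubes essentially avoid this loss, for all primes at once, until they span almost the whole space.

Section 2 gives the model, the lower bounds and a multilevel concatenation. Section 3 studies random subcubes. Section 4 builds the components of the concatenation and assembles the design, and Section 5 concludes. Auxiliary lemmas are proved in the appendices.

## 2. Problem Setting and a Multilevel Concatenation

### 2.1. Notation

Logarithms are to base 2, $H$ is Shannon entropy, and $H_2$ is the binary entropy function. Norms are Euclidean. For a matrix $C$ and a subspace $V$, let $\operatorname{vol}(C|_V)$ be the product of the nonzero singular values of the restriction of $C$ to $V$.

The *height* $\operatorname{ht}V$ of a subspace $V\subseteq\mathbb Q^N$ is the logarithm of the covolume of $V\cap\mathbb Z^N$. A line with primitive integer generator $z$ has height $\log\|z\|$. We use the following standard facts (see Schmidt, 1967).

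- **(H1)** $\operatorname{ht}V=\operatorname{ht}V^\perp\ge0$ and $\operatorname{ht}(V\cap V')\le\operatorname{ht}V+\operatorname{ht}V'$. Heights of subspaces on disjoint sets of coordinates add.
- **(H2)** If an integer matrix $C$ is injective on $V$, then $\operatorname{ht}(CV)\le\operatorname{ht}V+\log\operatorname{vol}(C|_V)$. Equality holds if the rows of $C$ generate the dual lattice of $V\cap\mathbb Z^N$.
- **(H3)** If an integer matrix $C$ with $j$ rows has rank $j$ on $V$, then
$$\operatorname{ht}(V\cap\ker C)=\operatorname{ht}V+\log\operatorname{vol}(C|_V)-\log\operatorname{ind}_V(C).$$
Here $\operatorname{ind}_V(C)=[\mathbb Z^j:C(V\cap\mathbb Z^N)]$ is the gcd of the $j\times j$ minors of $C$ in a lattice basis. This identity holds for any inner product.

### 2.2. Problem Setting and Lower Bounds

Let $v_0=(1,0)$, $v_1=(0,1)$ and $v_*=(1,1)$. A *word* $Q\in\{0,1,*\}^d$ defines the subcube with indicator vector $v_Q=v_{Q_1}\otimes\dots\otimes v_{Q_d}$. Testing it returns $\langle v_Q,x\rangle$. The unknown $x$ is uniform on the set $\mathcal B_{n,k}$ of binary vectors of length $n$ and weight $k$.

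The matrix $G=\sum_{a\in\{0,1,*\}}v_av_a^T$ has eigenvalues $3$ and $1$. Put $W=(3^{1/4}G^{-1/2})^{\otimes d}$. Then
$$\det W=1,\qquad \|Wv_Q\|=(2/\sqrt3)^{d/2}=2^{cd}\quad\text{for every }Q. \tag{1}$$
The number $2/\sqrt3$ also governs the discrepancy of subcubes (Matoušek, Nikolov and Talwar, 2020).

**Lemma 1** *Let $0\le w\le d$ and $T_w=\sum_{i<w}\binom di$. Any $j$ vectors $v_Q$ span a parallelepiped of squared volume at most $(2^d3^{-w})^j\,3^{wT_w}$.*

**Proof:** By (1), their images under $W$ span volume at most $2^{cdj}$. The matrix $W^{-1}$ has eigenvalue $3^{(d-2i)/4}$ with multiplicity $\binom di$. So the product of its $j$ largest eigenvalues is at most $3^{(d-2w)j/4+wT_w/2}$. Finally, $2^c3^{1/4}=\sqrt2$. ■

**Theorem 2** *(a) Let $k=n^{1-o(1)}$ and $k\le n/2$, and fix $\gamma>0$. Every adaptive randomized algorithm with at most $(1-\gamma)\log\binom nk/(c\log k)$ subcube tests succeeds with probability $o(1)$.*

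*(b) Let $k=n^\alpha$ with fixed $0<\alpha<1$, and let $H_2(\beta)=\alpha$ with $\beta<1/2$. A non-adaptive subcube design with error probability $o(1)$ has at least $(1-o(1))\frac{\alpha}{\alpha-\beta\log3}\,m_0$ tests.*

**Proof:** Let $A$ have $m$ subcube rows. If $s2^d3^{-w}\ge1$, then expanding in principal minors and applying Lemma 1 gives
$$\det(I+sAA^T)\le(2s\,2^d3^{-w})^m\,3^{wT_w}. \tag{2}$$

(a) We use a Gaussian mixture, as in universal coding. Fix the random choices of the algorithm, pad it to $m$ tests, and extend it arbitrarily to all integer answers. Draw $g\sim\mathcal N(0,dI)$. For the $i$th test $a_i$, let $y_i=\langle a_i,g\rangle+\xi_i$ with independent standard Gaussians $\xi_i$, and give the algorithm the integer nearest to $y_i$.

At a point $y$ that leads to the test matrix $A$, the density of $(y_1,\dots,y_m)$ equals the density of $\mathcal N(0,I+dAA^T)$. Each correctly identified $x$ has its own unit cube, centered at its transcript $Ax$. On this cube,
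$$y^T(I+dAA^T)^{-1}y\le\|x\|^2/d+\|y-Ax\|^2\le k/d+m/4.$$
The density integrates to one. By (2), the logarithm of the number of correctly identified vectors is therefore at most
$$\tfrac m2(d-w\log3)+dT_w+O(k/d+m\log d).$$
Take $w=(1/2-\zeta)d$ for a small fixed $\zeta>0$. Then $dT_w=o(k)$, and the first term is at most $(c+\zeta)md$. Since $\log\binom nk\ge k$, the claim follows.

(b) The covariance of $x$ is at most $(2k/n)I$. Add independent uniform noise from $[0,1)$ to each outcome and apply the Gaussian entropy bound. This gives $H(Ax)\le O(m)+\frac12\log\det(I+\frac knAA^T)$. For $w=(\beta-\zeta)d$ we have $dT_w=o(k)$, and $k3^{-w}\ge1$ because $\alpha\ge2\beta$. Apply (2) and Fano's inequality, and let $\zeta\to0$. ■

### 2.3. Multilevel Concatenation

Let $d$ be large and put $\tau=2^{-\lceil\log d\rceil^3}$. A *stream* of dimension $j\le d$ is a family of i.i.d. pairs $(Y_u,Z_u)$ indexed by $u\in\{0,1\}^j$. The $Y_u$ are unknown integers with $\operatorname{poly}(d)$ bits, and the $Z_u$ are side information held by the decoder. We recover a stream *at cost* $\gamma$ if we use at most $\gamma2^j$ subcube sums of $Y$, chosen in advance.

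Streams are decoded in succession. Each is analyzed assuming that the earlier ones were decoded correctly, and a union bound controls the first error. Errors will arise only in the following lemma.

**Lemma 3** *Let $\ell\le j$ be an integer with $\ell=\Theta(\log^3d)$. Suppose that $Z_u$ is an integer with $\operatorname{poly}(d)$ bits and $\Pr[Z_u\ne Y_u]\le2^{-\ell}$. Then the stream is recoverable at cost $2^{-0.9\ell}$, in time $2^{j+o(d)}$, with error probability at most $2^{-d^2}$.*

**Proof:** Split the cube into $\ell$-dimensional subcubes and let $w=\lfloor\ell/100\rfloor$. In each subcube, test all words of $\{1,*\}^\ell$ with at most $w$ ones. There are at most $2^{0.1\ell}$ of them. Modulo 2, they are the parity checks of a Reed–Muller code of distance $2^{w+1}$.

If $Y-Z$ has fewer than $2^w$ nonzero entries in the subcube, the algorithm of Reed (1954) finds it modulo 2. Subtracting, halving and repeating finds all its digits. The probability of $2^w$ or more nonzero entries is at most $1/(2^w)!$. ■

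Each level of the concatenation uses the following object.

**Definition 4** *An $(h,\eta)$-block is a cube $\{0,1\}^B$ with $2^B\le h\log^2h$, together with disjoint subsets, called components, that cover at least a fraction $1-\eta$ of it. A component with $\nu$ points must satisfy two conditions:*

1. *$\nu\le(1+\eta)h/(cB)$.*
2. *It contains $\nu-1$ subcubes whose common kernel in $\mathbb Q^\nu$ is a line of height between $h$ and $h+h/\log^2h$.*

A component thus saves one test on integers that are known up to about $h$ bits.

A stream has *width* $h$ if $Z_u$ is real and, for $\sigma=2^h/\log^4d$,
$$\mathbb E\,e^{t(Y_u-Z_u)}\le e^{t^2\sigma^2}\qquad\text{whenever }|t|\le1/\sigma. \tag{3}$$
This condition persists when $\sigma$ is increased, and it implies $\Pr[|Y_u-Z_u|\ge s\sigma]\le2e^{1-s}$. A linear combination of independent copies with coefficient vector $a$ satisfies (3) with $\|a\|\sigma$ in place of $\sigma$.

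**Theorem 5** *Suppose that $(h,o(1))$-blocks exist as $h\to\infty$. Let $h_0\to\infty$ with $h_0\le d$, and let $j=\Theta(d)$. A stream of width $h_0$ and dimension $j$ is recoverable at cost*
$$(1+o(1))\frac{h_0}{cj}+d\tau^3,$$
*in time $2^{j+o(d)}$, with error probability at most $2^{O(d)-d^2}$.*

**Proof:** We define a recursion for streams of any dimension $j$ and width $h\ge h_0$. If $j\le j_0=\sqrt d$, test every entry. Otherwise place a block with parameter $h$ on $B$ of the coordinates.

*Decoding.* Consider a component with tests $a_1,\dots,a_{\nu-1}$ and primitive kernel vector $z$. Choose integer vectors $e_i$ such that $e_1,\dots,e_i$ is a basis of $\operatorname{span}(a_1,\dots,a_i)\cap\mathbb Z^\nu$ for every $i$. Let $e_i^*$ be their Gram–Schmidt vectors and let $\lambda_i=\|e_i^*\|$. By (H1), $\prod_i\lambda_i=\|z\|$.

For each setting of the other $j-B$ coordinates, write $Y,Z$ for the vectors on this component. The $i$th child stream has value $\langle e_i,Y\rangle$ and side information
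$$\langle e_i-e_i^*,Y\rangle+\langle e_i^*,Z\rangle,$$
which is computable from the earlier children. The difference is $\langle e_i^*,Y-Z\rangle$, so this child has width $h_i=\max(h_0,h+\log\lambda_i)$.

The vector $a_i$ is a nonzero multiple of $e_i$ plus a combination of $e_1,\dots,e_{i-1}$. Hence the single subcube test $a_i\otimes v_Q$ supplies the sum of child $i$ over $Q$. Each point outside the components gives one more child, of width $h$.

The children determine $Y$ modulo $\mathbb Zz$. Choose the representative nearest to $Z$. It is correct unless $|\langle z,Y-Z\rangle|>\|z\|^2/4$, which by (3) has probability at most $\tau^4$. Lemma 3, applied along the other coordinates, removes these errors at cost at most $\tau^3$.

*Total width.* Each $\lambda_i$ is at most the Gram–Schmidt length of $a_i$. So any product of the $\lambda_i$ is at most the volume spanned by the corresponding tests. Lemma 1, in dimension $B$ with $w=B/2-B^{2/3}$, gives
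$$\sum_{\lambda_i>1}\log\lambda_i\le\nu(cB+B^{2/3})+B2^Be^{-2B^{1/3}}\le(1+o(1))h.$$
Here $B\sim\log h$, because $h\le\nu B\le B2^B$ and $2^B\le h\log^2h$.

Since $\sum_i\log\lambda_i\ge h$, the negative terms have total magnitude at most $\eta h$, where $\eta=o(1)$ uniformly in $h\ge h_0$. In particular, the maximum in the definition of $h_i$ matters only when $h\le2h_0$. Therefore
$$\sum_{i<\nu}h_i\le\nu h+E,\qquad E=h/\log^2h+2\eta h_0.$$
Let $\varphi(h)=h+h/\sqrt{\ln h}+4\eta h_0$. For $h\ge h_0$, this function is concave and increasing, $\varphi'\le2$, and $\varphi(h)-h\varphi'(h)\ge2E$. Its tangent at $h$ gives
$$\sum_{i<\nu}\varphi(h_i)\le(\nu-1)\varphi(h)+\varphi'(h)(h+E)\le\nu\varphi(h). \tag{4}$$

*Number of tests.* Let the block have $\rho2^B$ components. By Definition 4, $\rho h\ge c'B$ for some $c'=c-o(1)$ that does not depend on $h\ge h_0$. We claim that the cost, apart from uses of Lemma 3, is at most
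$$\frac{\varphi(h)}{\varphi(h)+c'(j-j_0)_+}.$$
This is clear for $j\le j_0$. Otherwise there are $(1-\rho)2^B$ children, and by (4) their mean value of $\varphi$ is at most $\varphi(h)/(1-\rho)$. Induction and Jensen's inequality bound the cost by
$$\frac{\varphi(h)}{\varphi(h)/(1-\rho)+c'(j-B-j_0)_+}.$$
The claim follows because $\rho\varphi(h)\ge c'B$. There are at most $d$ levels and $\varphi(h_0)\sim h_0$, which gives the stated cost.

*Time.* Since $\lambda_i\le2^{B/2}$, widths stay below $2d$ and all blocks have size $\operatorname{poly}(d)$. The $e_i$ can be chosen with $\operatorname{poly}(d)$ bits. Along a branch, rounding errors in the side information grow by a factor at most $\prod\|e_i^*\|_1\le2^d$. Hence $\operatorname{poly}(d)$ bits of precision suffice, and the time bound follows. ■

## 3. Connection to Random Lattices

A block requires subcubes whose kernel has nearly the largest height that Lemma 1 allows. By (H3), this calls for both a large volume and a small index. We obtain them from random subcubes. Our use of symmetry together with a threshold inequality is inspired by Kudekar et al. (2017).

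In this section the cube has dimension $b$, and
$$N=2^b,\qquad\varepsilon=b^{-100},\qquad s=\lceil\log^2b\rceil.$$
Let $S_t$ contain each word independently with probability $tN/3^b$.

A *fiber* $F$ is a set of $3^s$ words, obtained by leaving $s$ coordinates free and fixing a letter from $\{0,1,*\}$ in each of the others. Contracting the fixed coordinates against these letters gives a map $\pi_F:\mathbb Z^N\to\mathbb Z^{2^s}$. Over any field, the *corank* of a subspace $K$ on $F$ is $2^s-\dim\pi_FK$.

The integer matrices that permute $\pm v_0,\pm v_1,\pm v_*$ form a dihedral group of order 12. Let it act separately in each coordinate, and also allow permutations of the coordinates. These symmetries are unimodular, preserve the law of $S_t$, and act transitively on fibers. They become orthogonal after conjugation by $W$.

We need four lemmas, which are proved in Appendix A. The first is a bound of the type known for generalized Hamming weights of product codes (Wei and Yang, 1993).

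**Lemma 6** *(a) Over any field, a subspace of dimension $y$ contains at most $y^{\log3}$ of the vectors $v_Q$.*

*(b) Let $Y,Y'$ be subspaces of dimensions $yN,y'N$, possibly over different fields. For a uniform word $Q$, the form $v_Q$ is nonzero on both with probability at least $y^{\log(3/2)}y'$.*

**Lemma 7** *Over any field, a subspace of dimension at least $\theta N$ has corank at most $(s+1)\gamma2^s$ on some fiber, where $\gamma=\theta^{-1/\lfloor b/s\rfloor}-1$.*

**Lemma 8** *Let $0<t<t'\le1$. If $|S\setminus S'|\ge j$ for all $S\in\mathcal U$ and $S'\in\mathcal D$, then*
$$\Pr[S_t\in\mathcal U]\,\Pr[S_{t'}\in\mathcal D]\le(t/t')^j.$$

Let $u_Q=2^{-cb}Wv_Q$, a unit vector, and let $P$ be the orthogonal projection onto $\{u_Q:Q\in S_t\}^\perp$. Let $E_F=\operatorname{span}\{u_Q:Q\in F\}$. Call $F$ *regular* if $\langle w,Pw\rangle\ge(1-t)/2$ for every unit vector $w\in E_F$.

**Lemma 9** *For large $b$ and $t\le1-\varepsilon$, each fiber is regular with probability at least $1-N^{-1/20}$.*

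**Theorem 10** *For large $b$ there is a family of subcubes whose common kernel $K\subseteq\mathbb Q^N$ satisfies $1\le\dim K\le5\varepsilon N$ and $\operatorname{ht}K\ge(c-o(1))bN$.*

**Proof:** Fix $t\le1-\varepsilon$ and put $\delta=b^{-1/2}$. Let $\Lambda$ be the integer kernel of $S_t$. For a word $Q$, let $g(Q)\ge0$ generate the group $\langle v_Q,\Lambda\rangle\subseteq\mathbb Z$. When nonzero, this is the index lost in (H3) by adding $Q$. We show that it is usually small.

*Step 1: no prime has large corank.* For a prime $p$ and a fiber $F$, let $y_p$ be the corank of $\Lambda\bmod p$ on $F$. Integer kernels are primitive, so reduction modulo $p$ preserves their dimensions. Adding one word therefore increases $y_p$ by zero or one.

Let $t'=(1+t)/2$. With probability at least $1/2$, the kernel of $S_{t'}$ has dimension at least $\varepsilon N/4$. Lemma 7 then gives a fiber with $y_p=O(2^s\log^5b/b)\le\delta2^s/2$. There are at most $4^b$ fibers. By symmetry, each fiber has this property with probability at least $4^{-b}/2$. Lemma 8 now gives, at time $t$,
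$$\Pr[y_p>\delta2^s]\le2\cdot4^b\exp(-\varepsilon\delta2^s/4). \tag{5}$$
Since $2^s$ exceeds every power of $b$, we may sum (5) over all $p$ with $\log p\le2^{s/2}$. The total is $o(\varepsilon)$.

*Step 2: the index of a fiber.* Condition on $S_t$. Let $F$ be uniform among the fibers whose first $s$ coordinates are free. If $F$ is regular, then $\pi_F\Lambda$ has finite index in $\mathbb Z^{2^s}$. Let $\iota$ be the logarithm of this index.

Choose independent vectors $x_1,x_2,\dots\in\Lambda$ that attain its successive minima. The covolume of $\Lambda$ is at most $N^{N/2}$, so Minkowski's second theorem gives $\sum_i\log\|x_i\|\le bN$.

For $r\ge0$, let $K_r$ be spanned by the $x_i$ with $\log\|x_i\|\le r$, and let $P_r$ project onto $W^{-1}K_r$. The corank of $K_r$ on $F$ is $\dim(E_F\cap\ker P_r)$. For regular $F$, this is at most $2/(1-t)$ times the trace of $P-P_r$ on $E_F$. The projections onto the spaces $E_F$ average to $(2^s/N)I$. Hence the mean of this trace is
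$$\frac{2^s}{N}\,\#\{i:\log\|x_i\|>r\}.$$
Select, in order, those $x_i$ that increase the rank on $F$. Hadamard's inequality and $\|\pi_F\|\le\sqrt N$ give
$$\iota\le b2^s/2+\int_0^\infty(\text{corank of }K_r\text{ on }F)\,dr.$$
Consequently,
$$\mathbb E[\iota\,;\,F\text{ regular}]\le\frac{3b2^s}{1-t}. \tag{6}$$

*Step 3: the index of one word.* Let $Q$ be uniform in $F$, and hence uniform among all words. Let $\mathcal E$ be the event that $F$ is regular and $y_p\le\delta2^s$ for every prime $p$.

If $\iota\le\delta2^{3s/2}$, then the primes not covered in Step 1 satisfy $y_p\le\iota/\log p\le\delta2^s$. Lemma 9, Step 1 and Markov's inequality for (6) therefore give $\Pr[\mathcal E]\ge1-\varepsilon/2$.

Assume $\mathcal E$. For $q=p^e$, let $y_q$ count the invariant factors of $\pi_F\Lambda$ that are divisible by $q$. Then $y_q\le y_p$ and $\iota=\sum_qy_q\log p$. The Smith normal form shows that the integer forms vanishing on $\pi_F\Lambda$ modulo $q$ span at most $y_q$ dimensions modulo $p$. By Lemma 6(a), the fraction of $Q\in F$ with $q\mid g(Q)$ is at most
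$$(y_q/2^s)^{\log3}\le\sqrt\delta\;y_q/2^s.$$
Multiply by $\log p$, sum over $q$ and use (6). This gives
$$\mathbb E[\log g(Q)\,;\,\mathcal E]\le\frac{3b^{3/4}}{1-t}. \tag{7}$$

*Step 4: selecting the family.* Give the words independent arrival times, uniform on $[0,3^b/N]$, and stop at time $1-\varepsilon$. Keep a word if $\mathcal E$ holds for it and the set of all earlier words.

If $Q$ arrives at time $t$, the earlier words are distributed as $S_t$ conditioned on omitting $Q$. This conditioning at most doubles our bounds. So the expected number of discarded words is at most $\varepsilon N$. By (7), the expected sum of $\log g(Q)$ over the kept words is $O(Nb^{3/4}\log b)$. Hence some outcome keeps between $(1-5\varepsilon)N$ and $N-1$ words,with this sum equal to $o(bN)$.

Discarding earlier words enlarges the kernel. It can therefore only increase $\|Pu_Q\|$ and decrease $g(Q)$. Apply (H3) to one kept word at a time, in the norm $\|W^{-1}x\|$. Each word adds at least $cb+\frac12\log(\varepsilon/2)-\log g(Q)$ to the height. Returning to the usual norm changes the height by $O(b\dim K)=o(bN)$. ■

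## 4. Proposed Construction

We first turn Theorem 10 into blocks. We then convert sources of low entropy into streams to which Theorem 5 applies without loss. The design combines these two components.

### 4.1. An Optimal Construction for Blocks

The kernel $K$ of Theorem 10 has the right height, but it need not be a line. We will read many copies of $K$ into a small workspace and cut them down to one line there. Encoding arithmetic in a binary matrix is familiar from Håstad (1994) and Alon and Vu (1997). Here every row must be a subcube.

Write $\Delta=\operatorname{ht}K$, so that $(c-o(1))bN\le\Delta\le bN$. The next two lemmas are proved in Appendix B.

**Lemma 11** *Let $Y\subseteq\mathbb Q^N$ have dimension at least $N/300$. There is a matrix $T$ of at most $Nb^{-39}$ subcube rows with the following properties. Its rows are linearly independent as forms on $Y$, it is injective on $K$, and $\operatorname{ht}(TK)\ge\Delta-O(\varepsilon bN)$.*

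The network of Beneš (1964) realizes every permutation of $\{0,1\}^{b-8}$ by fewer than $2b$ rounds of switches on hypercube edges. As in the preconditioners of Chen et al. (2002), we give each switch an integer parameter $\theta$. It maps
$$(x,x')\mapsto\big(x-\theta(x-x'),\;x'-\theta(x'-x)\big).$$
The values $0$ and $1$ give the identity and the swap.

**Lemma 12** *Let $V\subseteq\mathbb Q^{N/256}$ have dimension $r\ge2$ and height at most $N^2$, and let $j=\lfloor r/2\rfloor$. There is a matrix $C=A+aA'$ of rank $j$ on $V$ such that*
$$\operatorname{ht}(V\cap\ker C)=\operatorname{ht}V+O(b^2N).$$
*Here $A$ and $A'$ are the first $j$ rows of two such networks, and $a$ and all switch parameters are integers in $[0,N^3]$.*

**Theorem 13** *As $h\to\infty$, $(h,o(1))$-blocks exist.*

**Proof:** Choose $b$ with $Nb^{10}\le h<3Nb^{10}$. Put $\kappa=\lceil3\log b\rceil$ and $B=b+\kappa+\lceil8\log b\rceil$, so that $2^B=O(hb)$.

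Write a point as $(u,a,t)$. Here $u\in\{0,1\}^b$, $a\in\{0,1\}^\kappa$, and the *time* $t$ enumerates the remaining coordinates along a Gray code. A vector $x$ consists of slices $x_{a,t}\in\mathbb Q^N$. Its *state* at time $t$ is $(-1)^tx_{0,t}$.

A component will consist of all points in an interval of $L+L'$ times, where $L=\Theta(b^6)$ and $L'=O(b^3)$. We describe its tests as homogeneous equations on $x$.

*Elementary steps.* With one equation per point, we can specify the next state by the following operations, performed in parallel on disjoint points and edges.

- A singleton erases an entry.
- An edge in the time direction preserves an entry.
- On an edge of $\{0,1\}^b$, we can perform $(y,y')\mapsto(y,-y)$. Preserve the first entry, and test that edge at the new time.
- On such an edge, we can also perform $(y,y')\mapsto(y+y',0)$. Erase the second entry, and test the square formed by the edge at the two times.

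View $\{0,1\}^b$ as a hypercube of $N/256$ nodes, each carrying an 8-dimensional cube. The eight unit vectors of that cube serve as registers. By passing through its origin, a node can subtract one register from another, or send a register to a neighboring node, in $O(1)$ steps. Multiplication by an integer up to $N^3$ then takes $O(b)$ steps. A matrix from Lemma 12 can therefore be applied in $O(b^2)$ steps while its input is retained. We call the first registers of the nodes the *data points*.

*Reading.* At each of the first $L$ times, impose $x_{a,t}\in K$ for all $a\ne0$. Put
$$X_{a,t}=\sum_{0\ne a'\le a}x_{a',t}.$$
This change of variables is invertible. So the $X_{a,t}$ range independently over $J=L(2^\kappa-1)=O(b^9)$ copies of $K$.

At time $t$, choose the matrices $T_{a,t}$ one after another by Lemma 11. Take $Y$ to be the space of vectors supported on unused data points and annihilated by the rows already chosen at this time. There are $o(N)$ rows in total, so $\dim Y\ge N/300$ throughout. Hence there is a set $U_t$ of unused data points on which the rows chosen at time $t$ form a nonsingular square matrix. Mark these points as used.

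Preserve the state on $U_1\cup\dots\cup U_{t-1}$, and erase it outside $U_1\cup\dots\cup U_t$. For each row $v_Q$ of $T_{a,t}$, impose
$$\langle v_Q,\;x_{0,t}+X_{a,t}\rangle=0. \tag{8}$$
This is a subcube test, with stars at the ones of $a$. These equations determine the state on $U_t$ and place no constraint on the $X_{a,t}$.

Let $V$ be the space of states at time $L$. By (8), the vector of all $T_{a,t}X_{a,t}$ is obtained from this state by a matrix with entries in $\{0,\pm1\}$ and norm at most $N$. Thus the state determines the solution so far, and $\dim V=J\dim K=o(N)$. By (H2) and Lemma 11,
$$\operatorname{ht}V\ge J\Delta-O(bN).$$

*Cutting.* Apply Lemma 12 repeatedly until $V$ is reduced to a line. Each time, compute $C$ applied to the data by elementary steps, and force the result to vanish by singleton tests. This takes at most $b$ applications and $L'=O(b^3)$ time steps. At these times, set all slices with $a\ne0$ to zero.

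At every point of the construction, (H1) bounds the height of the solution space by $J\Delta+O(b^6N)$. Indeed, the tests for elementary steps have norm at most 2, and the $o(N)$ tests (8) have norm $2^{O(b)}$. By (H2), the same bound holds for the space of data, so Lemma 12 always applies.

The final solution space is a line that projects onto the final line of data. Its primitive generator $z$ therefore satisfies
$$J\Delta-O(b^3N)\le\log\|z\|\le J\Delta+O(b^6N).$$
Choose the least $L$ for which the left side is at least $h$. Then $L=\Theta(b^6)$ and $h\le\log\|z\|\le h+O(h/b^4)$. The component has
$$\nu=(L+L')2^\kappa N=(1+o(1))\,hN/\Delta\le(1+o(1))\frac h{cB}$$
points. Retain $\nu-1$ independent tests. Finally, disjoint intervals of length $L+L'$ cover all but a vanishing fraction of the $\Theta(b^8)$ times. ■

### 4.2. Streams with Log-Concave Laws

Theorem 5 charges a stream for its width, which for a bit is much larger than its entropy. We close this gap with large sums and successive cancellation, in the spirit of polarization (Arıkan, 2009; Haghighatshoar et al., 2012).

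A law on $\mathbb Z$ is *log-concave* if its support is an interval and $p(y)^2\ge p(y-1)p(y+1)$. This class is closed under convolution and under normalized pointwise products. Every atom of such a law is $O(1/\sqrt{\operatorname{Var}})$ (Bobkov, Marsiglietti and Melbourne, 2022).

**Lemma 14** *Consider a stream of dimension $j=\Theta(d)$ with $Y\in\{0,\dots,d\}$ and $\mathbb Ee^Y\le3$. Suppose that the law of $Y$ given $Z$ is log-concave, and that the decoder has it as a list of rationals with $\operatorname{poly}(d)$ bits. Then the stream is recoverable at cost*
$$(1+o(1))\frac{H(Y\mid Z)}{cj}+\tau^2,$$
*in time $2^{j+o(d)}$, with error probability at most $2^{O(d)-d^2}$.*

**Proof:** We again define a recursion. Put $E=Y-\mathbb E[Y\mid Z]$ and $v=\mathbb EE^2=O(1)$. If $v\le\tau^4/4$, then rounding the conditional mean fails with probability at most $\tau^4$, and we finish with Lemma 3.

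Otherwise choose a power of two $M$ with $\sqrt d\le Mv<2\sqrt d$. Group the entries along $\log M=O(\log^3d)$ coordinates. In each group, first recover $S=Y_1+\dots+Y_M$, with side information $\sum_i\mathbb E[Y_i\mid Z_i]$. Then recover $Y_1,\dots,Y_{M-1}$ recursively. The side information for $Y_i$ consists of $Z_1,\dots,Z_M$, $S$ and $Y_1,\dots,Y_{i-1}$. Subtraction gives $Y_M$.

If $p_i$ is the law of $Y_i$ given $Z_i$, the new conditional law is proportional to
$$p_i(y)\,(p_{i+1}*\dots*p_M)(S-Y_1-\dots-Y_{i-1}-y). \tag{9}$$
It is log-concave, and the marginal law of $Y_i$ is unchanged.

*Width and entropy of the sums.* We have $\mathbb Ee^{|E|}\le6$ and $v>\tau^4/4$. Splitting expectations at $|E|=\log^4d$ therefore gives
$$\mathbb EE^4\le2v\log^8d,\qquad \mathbb Ee^{tE}\le e^{t^2v}\quad\text{for }|t|\le d^{-1/4}.$$
By the second inequality, the stream of sums has width $h_0=\log(2d^{1/4}\log^4d)$. By the first inequality and Chebyshev's inequality, $\operatorname{Var}(S\mid Z_1,\dots,Z_M)\ge\sqrt d/2$ with probability $1-o(1)$. The bound on atoms yields
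$$H(S\mid Z_1,\dots,Z_M)\ge(\tfrac14-o(1))\log d=(1-o(1))h_0. \tag{10}$$

Weight each stream by its number of entries divided by $2^j$. By the chain rule, each step conserves the weighted conditional entropy. Hence, by (10), the total weight of all sum streams is at most $(1+o(1))H(Y\mid Z)/h_0$.

*Depth.* The difference between $Y$ and its rounded conditional mean is an integer with mean absolute value at most $4v$. A stream that is split therefore has conditional entropy $O(v\log(2+1/v))=O(v\log^3d)$. By (10), it passes a fraction $\Omega(1/(\sqrt d\log^3d))$ of its entropy to its sum stream.

After $\lceil\sqrt d\log^7d\rceil$ generations, the unfinished streams have weighted entropy $\exp(-\Omega(\log^4d))$. Each of them has entropy at least $1/M\ge\tau^5$, again by (10). So their total weight is at most $\tau^3$, and we test their entries individually.

Every branch uses $o(d)$ coordinates, so every sum stream has dimension $j-o(d)$. Theorems 5 and 13 now give the stated cost. Evaluating (9) exactly multiplies bit lengths by $O(M)$ per generation, and hence by $2^{o(d)}$ in total. This gives the time bound. ■

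### 4.3. The Complete Design

**Theorem 15** *Fix $\alpha>0$. Let $n=2^d$ and $n^\alpha\le k\le n/2$. There is a non-adaptive design with at most*
$$(1+o(1))\frac{\log\binom nk}{c\log k}$$
*subcube tests that recovers a uniformly random $x\in\mathcal B_{n,k}$ with probability $1-n^{-\omega(1)}$. Given the design and its recursive description, the decoder runs in time $k^{1+o(1)}$.*

**Proof:** Let the entries of $x$ be independent Bernoulli variables with mean $p=k/n$. Their sum equals $k$ with probability at least $1/(n+1)$, so it suffices to treat this model.

If $p\ge\tau$, apply Lemma 14 to $x$ itself. Here $\log k\sim d$, $nH_2(p)\sim\log\binom nk$ and $\tau^2=o(H_2(p)/d)$, which proves the claim.

If $p<\tau$, we partition the items into bins, as Soleymani and Javidi do, but we make the bins very sparse. Choose $f$ with $\lambda=p2^f\in[\tau,2\tau)$. The bins are the subcubes in which the first $f$ coordinates are free. They are indexed by a cube of dimension $j=d-f\sim\log k$, and there are $k/\lambda$ of them. With probability $1-n^{-\omega(1)}$, no bin has more than $d$ defective items. Condition on this event, under which the bins remain i.i.d.

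First recover the loads of the bins by Lemma 14. Their law is a truncated binomial, which is log-concave and has entropy at most $\lambda\log(1/\lambda)+O(\lambda)$.

Next, for each $i\le f$, recover the number of defective items in each bin whose $i$th bit is one. Given the load, this count is hypergeometric and hence log-concave. Its conditional entropy is at most $\mathbb E\log(1+\text{load})\le\lambda$. Over all bins, these $f+1$ streams have total entropy at most
$$k\big(\log(n/k)+O(1)\big)=(1+o(1))\log\tbinom nk.$$
The terms $\tau^2$ from Lemma 14 add only $O(d\tau k)$ tests.

We now know the contents of every bin with load at most one. Consider a word on the first $f$ coordinates that fixes at most $\log d+1$ of them. We know its count in each bin, apart from independent exceptions of probability at most $4\tau^2$. Lemma 3 recovers all its counts. Over all such words, this takes
$$(k/\lambda)\,d^{O(\log d)}\,\tau^{1.8}=o(k/d)$$
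tests.

These counts determine every bin. Indeed, in a nonempty set of at most $d$ points, repeatedly choose a coordinate on which the remaining points differ and keep the smaller side. This isolates a point after fixing at most $\log d$ coordinates. The decoder searches for such a subcube with count one, and reads off the point by fixing each further coordinate in turn. It then subtracts the point and repeats.

The total decoding time is $2^{j+o(d)}=k^{1+o(1)}$. ■

## 5. Conclusion

Theorems 2 and 15 determine the cost of a complete Kronecker factorization of the pools when $k=n^{1-o(1)}$ and $k\le n/2$. On average, a subcube test conveys at most $(c+o(1))\log n$ bits, even if tests are chosen adaptively. A non-adaptive design with an almost linear decoder attains this rate.

For fixed $\alpha<1$, the constant remains open. At $\alpha=0.7$, for example, the non-adaptive optimum lies asymptotically between about $1.75\,m_0$ and $4.82\,m_0$. The two bounds meet as $\alpha\to1$. We also leave open whether the constant $1/c$ can be attained with zero error for all defective sets.

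## Appendix A. Proofs of Lemmas 6–9

The first two proofs use the fact that any two of $v_0,v_1,v_*$ form a basis over every field.

**Proof of Lemma 6:** Both parts follow by induction on the length of the words, and are trivial for the empty word.

(a) Divide the words in the subspace according to their first letter. Let their tails span dimensions $y_1\ge y_2\ge y_3$. Then $y_1+y_2\le y$. With $a=\log3$, the number of words is at most $y_1^a+2y_2^a\le(y_1+y_2)^a$. The last inequality holds because $(x+1)^a-x^a$ is increasing and equals 2 at $x=1$.

(b) Contract the first coordinate against each of the three letters. The relative dimensions of the images satisfy $y_i+y_j\ge2y$ and $y'_i+y'_j\ge2y'$ for $i\ne j$. With $a=\log(3/2)$, we must show that $\sum_iy_i^ay'_i\ge3y^ay'$.

By homogeneity, take $y=y'=1$. The sum is nondecreasing and concave in each triple separately. It therefore suffices to check the extreme points of the constraints, which are $(1,1,1)$ and the permutations of $(0,2,2)$. These cases follow from $2\cdot2^a=3$. ■

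**Proof of Lemma 7:** Let $\rho_j\le1$ be the largest relative dimension of an image obtained by contracting the last $b-j$ coordinates against a word. Since $\rho_b\ge\theta$, some $j\ge s$ has $\rho_j>0$ and $\rho_{j-s}\le(1+\gamma)\rho_j$.

Let $K$ be an image that attains $\rho_j$, and write $\dim K=2^sa$. Contracting its last $s$ coordinates against a word $Q$ gives a space $K_Q$ of dimension at most $(1+\gamma)a$.

For an edge $e=\{u,u'\}$ of $\{0,1\}^s$, let the projection of $K$ to the two corresponding slices have dimension $2(1+\gamma)a-D_e$. On this projection, adding the two slices has an image of dimension at most $(1+\gamma)a$. The kernel of this map embeds in $K_u\cap K_{u'}$. Hence $K_u\cap K_{u'}$ has codimension at most $D_e$ in both $K_u$ and $K_{u'}$.

The edges in one direction partition the cube, so their mean $D_e$ is at most $2\gamma a$. Take independent uniform $u,u'$ and join them by correcting coordinates in order. Codimensions are subadditive along this path, so
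$$\mathbb E\dim\big(K_{u'}/(K_u\cap K_{u'})\big)\le s\gamma a.$$
Fix a $u$ for which the mean over $u'$ obeys this bound. The vectors of $K$ whose slices all lie in $K_u$ form a space of dimension at least $(1-s\gamma)2^sa$.

Choose at most $(1+\gamma)a$ entries that determine the vectors of $K_u$. Each gives a fiber, and the space just described embeds in the direct sum of its images on these fibers. One image therefore has dimension at least $2^s(1-s\gamma)/(1+\gamma)\ge2^s(1-(s+1)\gamma)$. ■

**Proof of Lemma 8:** This is a one-sided concentration inequality of the kind studied by Talagrand (1995). We use the method of Maurey (1991). Put $\theta=\ln(t'/t)$. For a real function $f$ on sets, let $\tilde f(S')=\min_S\big(f(S)+\theta|S\setminus S'|\big)$. We claim that
$$\mathbb Ee^{-f(S_t)}\;\mathbb Ee^{\tilde f(S_{t'})}\le1. \tag{11}$$

First take a ground set with one element, included with probabilities $p$ and $p'=pe^\theta$. Normalize so that $f(1)=0$ and $f(0)=a$. If $a\le0$, the product is $1-p+pe^a\le1$. If $0\le a\le\theta$, it is
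$$(1+p(e^a-1))(1-p'(1-e^{-a}))\le\exp\big((e^a-1)(p-p'e^{-a})\big)\le1.$$
For $a\ge\theta$, it decreases in $a$.

For a larger ground set, condition on the first element and put $g(x)=-\ln\mathbb Ee^{-f(x,\cdot)}$. Induction gives $\mathbb Ee^{\tilde f(x',\cdot)}\le e^{\tilde g(x')}$, and the one-element case gives (11). Finally, take $f=0$ on $\mathcal U$ and $f=\theta j$ elsewhere. Then $\tilde f\ge\theta j$ on $\mathcal D$. ■

**Proof of Lemma 9:** We follow the usual resolvent calculation for sample covariance matrices (see Bai and Zhou, 2008). In one coordinate, the three vectors $u_a$ lie on lines at angles of $60^\circ$. Thus $\mathbb E_a\langle w,u_a\rangle^4=\frac38\|w\|^4$. By Minkowski's inequality, this tensorizes to
$$\mathbb E_Q\langle w,u_Q\rangle^4\le(3/8)^b\|w\|^4.$$
Let $\lambda=N^{-1/10}$ and $R=\lambda(\lambda I+\sum_{Q\in S_t}u_Qu_Q^T)^{-1}$. Then $P\preceq R\preceq I$.

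Adding $Q$ changes $\langle w,Rw\rangle$ by at most $\langle Rw,u_Q\rangle^2/\lambda$. For unit $w$, the Efron–Stein inequality therefore gives
$$\operatorname{Var}\langle w,Rw\rangle\le N(3/8)^b/\lambda^2\le\lambda^2. \tag{12}$$
The symmetries span the full matrix algebra, so $\mathbb ER=\rho I$ and $\mathbb EP=\rho'I$ for scalars $\rho\ge\rho'\ge1-t$.

Let $a_Q$ be the value of $\langle u_Q,Ru_Q\rangle$ with $Q$ removed from $S_t$. It is independent of the event $Q\in S_t$, which has probability at most $(2/3)^b$. The Sherman–Morrison formula gives
$$\operatorname{tr}R-(N-|S_t|)=\sum_{Q\in S_t}\frac\lambda{\lambda+a_Q}.$$
By (12), $\Pr[a_Q<\varepsilon/2]\le4\lambda^2/\varepsilon^2+(2/3)^b$. Taking expectations, we get $\rho\le1-t+O(\lambda/\varepsilon)$. Since $R-P\succeq0$, it follows that
$$\mathbb E\,|\langle w,Pw\rangle-(1-t)|=O(\lambda/\varepsilon)$$
for every unit vector $w$. By polarization, the same bound holds for each entry of $P-(1-t)I$ in an orthonormal basis of $E_F$. So $F$ fails to be regular with probability $O(4^s\lambda/\varepsilon^2)\le N^{-1/20}$. ■

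## Appendix B. Proofs of Lemmas 11 and 12

**Proof of Lemma 11:** Let $r=\dim K$. We choose the rows one at a time. Each must be nonzero on the subspace $Y'\subseteq Y$ annihilated by the earlier rows. As long as there are at most $Nb^{-39}$ rows, we have $\dim Y'\ge N/512$.

For each of the first $r$ rows, take a real unit vector $x$ in the span of $K$ that the earlier rows annihilate. At least two of the three contractions of any vector have at least a third of its norm. Following both choices in every coordinate gives a basis of words with $|\langle v_Q,x\rangle|\ge3^{-b}$. Choose one that is nonzero on $Y'$. After $r$ steps, $T$ is injective on $K$ and $\operatorname{vol}(T|_K)\ge3^{-br}$. Further rows only increase this volume.

Let $\Gamma$ be the dual lattice of $K\cap\mathbb Z^N$ modulo the chosen rows. It is a quotient of $\mathbb Z^N$, it has at most $r$ generators, and at this point $\log|\Gamma|\le2bN$.

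For $q=p^e$, put $g_q=\dim(p^{e-1}\Gamma/p^e\Gamma)\le r$. Then $\log|\Gamma|=\sum_qg_q\log p$. Multiplication by $p^{e-1}$ induces a surjection from $\mathbb F_p^N$ onto this quotient. If the image of $v_Q$ is nonzero, then $q$ divides the order of $v_Q$ in $\Gamma$.

By Lemma 6(b), a uniform word has this property and is also nonzero on $Y'$ with probability at least
$$\frac{(g_q/N)^{\log(3/2)}}{512}\ge\frac{b^{41}g_q}{512N}.$$
Sum over $q$ with weights $\log p$. We find that some permitted row reduces $\log|\Gamma|$ by at least the fraction $b^{41}/(512N)$. After $O(Nb^{-40})$ further rows, $\Gamma$ is trivial. The equality case of (H2) completes the proof. ■

For Lemma 12 we need to specialize polynomials without creating a large common divisor. The *content* of a list of integer polynomials is the gcd of all their coefficients.

**Lemma 16** *Let $f$ be a list of integer polynomials in one variable, of degree at most $D$ and content $g\ne0$. Let $F\ge1$ and $M\ge\max(2,\log F)$ be integers. For at least half of the $a\in\{1,\dots,M\}$,*
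$$\gcd(F,f(a))\le M^{4D}\gcd(F,g).$$

**Proof:** Fix a prime $p$ with valuation $\operatorname{ord}$. Choose a member of the list whose content has valuation $\operatorname{ord}g$. Over $\overline{\mathbb Q}_p$, it is a constant of that valuation times at most $D$ primitive linear factors.

For one such factor $\ell$, let $a_0$ maximize $\operatorname{ord}\ell(a)$ on $\{1,\dots,M\}$. For $a\ne a_0$, we have $\operatorname{ord}\ell(a)\le\operatorname{ord}(a-a_0)$. Hence
$$\sum_a\min(\operatorname{ord}F,\operatorname{ord}\ell(a))\le\operatorname{ord}(F\cdot M!).$$
It follows that the product over $a$ of the positive integers $\gcd(F,f(a))/\gcd(F,g)$ divides $(F\cdot M!)^D$. Their mean logarithm is at most $2D\log M$, and Markov's inequality gives the claim. ■

**Proof of Lemma 12:** Put $M=N^3$. All minors below are taken in a basis of the integer lattice of $V$.

The principal $j\times j$ minors of the orthogonal projection onto $V$ sum to $\binom rj\ge1$. So some $j$ coordinate forms give a matrix $A$ with $\operatorname{vol}(A|_V)\ge2^{-N/2}$. A network with parameters in $\{0,1\}$ realizes $A$. Let $F_1=\operatorname{ind}_V(A)$. By (H3), $\log F_1\le N^2$.

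Now treat the at most $bN$ switch parameters of $A'$ as variables. Changing one parameter changes $A'$ by a matrix of rank at most one, so every minor is affine in each variable. For every prime, some $j$ coordinate forms are independent on the lattice modulo that prime, and some switch setting selects them. Thus the $j\times j$ minors of $A'$ have content 1. Likewise, some $2j\times2j$ minor of the stacked matrix $(A;A')$ is a nonzero polynomial.

Specialize the variables one at a time, applying Lemma 16 with $D=1$ to the coefficients with respect to the remaining variables. Each time, avoid the at most one value that makes the chosen $2j\times2j$ minor vanish identically. At the end, $(A;A')$ has rank $2j$ on $V$ and
$$\log\gcd(F_1,\operatorname{ind}_V(A'))=O(b^2N). \tag{13}$$
The entries of $A'$ have $O(b^2)$ bits. Hence $F_2=\operatorname{ind}_V(A;A')$ satisfies $\log F_2\le M$.

For every integer $a$, the matrix $C=A+aA'$ has rank $j$ on $V$, and its index divides $F_2$. Its $j\times j$ minors are polynomials in $a$. Their constant coefficients are the minors of $A$, and their coefficients of $a^j$ are the minors of $A'$. So their content divides the gcd in (13). By Lemma 16, $\log\operatorname{ind}_V(C)=O(b^2N)$ for at least $M/2$ values of $a$.

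It remains to bound the volume. Let $\psi(a)$ be the component of $\wedge^j(C|_V)$ in the direction of $\wedge^j(A|_V)$. This polynomial has degree at most $j$, and $\psi(0)\ge2^{-N/2}$. All but $2j$ integers $a\in\{1,\dots,M\}$ are at distance at least 1 from each of its complex roots. For these,
$$\operatorname{vol}(C|_V)\ge|\psi(a)|\ge\psi(0)(M+1)^{-j}.$$
Choose $a$ to meet both conditions. Since also $\log\operatorname{vol}(C|_V)=O(b^2N)$, the lemma follows from (H3). ■
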